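# Limits on Estimating Fold Changes when Detection Effects Vary across Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Clausen, Teichman and Willis showed that fold changes in the mean of a multivariate outcome can be estimated, up to centering, despite unknown sample-specific and category-specific perturbations. We determine how far this guarantee extends when detection also varies across samples along $r$ known category features, such as GC content, in a way that may depend on covariates. Under a mean model alone, no contrast is identifiable if the features are distinct. If categories are conditionally independent, the identifiable contrasts are spanned by comparisons between equally sized sets of categories with equal feature sums. Generic features admit no such sets. We then consider two-group comparisons of $J$ conditionally independent categories with bounded perturbations, coefficients and second moments. For almost every sequence of features, the largest ambiguity in a fixed feature-adjusted contrast is doubly exponentially small: it is $\exp\{-\Theta(2^J\sqrt J)\}$ for one feature and $\exp\{-2^{J/r+O(\sqrt J)}\}$ for $r$ features. In this setting, $(r+o(1))\log_2\log n$ categories are necessary and sufficient for estimation at rate $n^{-1/2+o(1)}$. For one feature, we locate the transition within a window of three categories.

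## 1 Introduction

Sequencing gives a distorted view of a microbial community. Samples are sequenced to different depths, and some taxa are detected more efficiently than others (McLaren et al., 2019). Clausen, Teichman and Willis (2024), henceforth CTW, model these distortions as multiplicative row and column effects on the mean. They show that centered log fold changes remain estimable at rate $n^{-1/2}$, with no parametric assumption and no restriction on the dependence between taxa. They also note that their guarantee does not cover other kinds of measurement error. Here we ask what happens when the detection effects themselves change from sample to sample.

We let each sample have its own unknown slopes on $r$ known features of the categories. We first characterize the identifiable contrasts. Without restrictions on dependence, the only identifiable comparisons are among categories whose features coincide, so the guarantee of CTW extends no further than a separate scaling for each such group. Under conditional independence, identifiability is decided by equal subset sums of the features, and fails for almost every choice of features. We then measure this failure in a bounded two-group model with conditionally independent categories. Upper and lower bounds show that it vanishes doubly exponentially in the number of categories, and they determine how many categories a nearly parametric rate requires.

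The closest work on fold changes is that of Hopkins et al. (2025), who allow random detection efficiencies that are independent of the covariates. Our problem is also a panel data problem, with categories in the role of time periods. Wooldridge (1999) showed that a single multiplicative effect can be removed under a mean model, and Jochmans (2017) removed two-way effects using products of independent outcomes. For likelihood models, exact removal of unit effects is studied by Chamberlain (2010), Bonhomme (2012) and Davezies et al. (2023). Dano et al. (2025) remove general fixed effects from logit models using vectors with entries in $\{-1,0,1\}$. The sufficiency half of our identifiability criterion combines this device with product moments. When exact removal is impossible, corrections of a fixed order require the number of periods to grow as a power of $n$ (see Bonhomme et al., 2026). Chernozhukov et al. (2013) give bounds on average effects that tighten exponentially with the number of periods, and Dhaene and Weidner (2023) develop approximate moment conditions. We are not aware of a doubly exponential rate, or a corresponding lower bound, in this literature.

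Section 2 states the model and characterizes identifiability. Section 3 constructs estimators, and Section 4 gives the upper and lower bounds. Section 5 discusses limitations. Proofs are collected in the Supporting Information (SI).

## 2 Model

### 2.1 Motivation

Let $W_{ij}$ be the true abundance of category $j$ in sample $i$, with $\log \mathbb E[W_{ij}\mid X_i]=X_i^T\beta^j$. Here $\beta^j$ is the $j$th column of $\beta\in\mathbb R^{p\times J}$. CTW observe an outcome $Y_{ij}$ whose mean is multiplied by $\exp(z_i+\delta_j)$, so the relative detectability of two categories is the same in every sample.

In practice, detection depends on features such as GC content. This dependence differs between metagenomic workflows (Browne et al., 2020), and in RNA sequencing it differs between individual samples (Hansen et al., 2012). We therefore replace $\delta_j$ by $\delta_j+u_i^Tv_j$, where $v_j\in\mathbb R^r$ is known and $u_i$ is not. Cases and controls may be stored or processed differently, so we allow $u_i$, like $z_i$, to depend on the covariates.

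### 2.2 Model statement and parameter identifiability

As in CTW, we absorb $\delta$ into the intercept. Our mean model for $Y\in\mathbb R^J_{\ge0}$ is

$$
\log\mathbb E[Y_j\mid X,Z,U]=Z+U^Tv_j+X^T\beta^j,\qquad j\in[J]:=\{1,\dots,J\}, \tag{1}
$$

and only $(X,Y)$ is observed.

**Assumption 1.** $(X,Y,Z,U)$ has bounded support and satisfies (1), and $\mathbb E XX^T$ is nonsingular.

**Assumption 2.** For a known partition of $[J]$ into blocks, the corresponding subvectors of $Y$ are mutually independent given $(X,Z,U)$.

With a single block, Assumption 2 is vacuous. With singleton blocks, it says that the categories are conditionally independent, as they are in the simulations of CTW.

We can add linear functions of $X$ to $Z$ and $U$ and compensate in $\beta$. A contrast $\beta a$ can therefore be identifiable only if $a$ belongs to

$$
\mathcal C=\Big\{a\in\mathbb R^J:\ \sum_j a_j=0,\ \sum_j a_jv_j=0\Big\}.
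$$

We call these contrasts *feature-adjusted*. For example, when $r=1$ the vector $a=(v_2-v_3,\,v_3-v_1,\,v_1-v_2,0,\dots,0)$ compares the log fold change of one category with its linear interpolation from two reference categories.

When $r=0$, every contrast in $\mathcal C$ is identifiable, as CTW show. To describe the general case, write $\mathbf 1_A$ for the indicator vector of $A\subseteq[J]$, and let

$$
v(A)=\sum_{j\in A}v_j,\qquad Y_A=\prod_{j\in A}Y_j .
$$

Call $A$ *admissible* if it contains at most one category from each block. Call two admissible sets $A,A'$ *balanced* if $|A|=|A'|$ and $v(A)=v(A')$. Let $\mathcal R\subseteq\mathcal C$ be the span of $\mathbf 1_A-\mathbf 1_{A'}$ over all balanced pairs.

**Theorem 1.** *Fix a law of $X$ with bounded support and nonsingular $\mathbb EXX^T$, and let $\beta,\beta'\in\mathbb R^{p\times J}$. There exist two distributions satisfying Assumptions 1 and 2, with this law of $X$, with coefficients $\beta$ and $\beta'$, and with the same law of $(X,Y)$, if and only if $(\beta-\beta')a=0$ for every $a\in\mathcal R$.*

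Thus $\beta a$ is identifiable exactly when $a\in\mathcal R$. Two cases are of particular interest.

With a single block, $\mathcal R$ is spanned by differences between categories with $v_j=v_l$. Counting dimensions shows that $\mathcal R=\mathcal C$ if and only if the distinct feature values are affinely independent. In that case, (1) just gives each group of categories its own sample-specific scaling. If all features are distinct, then $\mathcal R=\{0\}$, however large $J$ may be.

With singleton blocks, $\mathcal R$ is the span of $\mathcal C\cap\{-1,0,1\}^J$. Identifiability then depends on arithmetic relations among the features.

***Example 1:*** *Let the categories be conditionally independent and let $v_j=j$. The space $\mathcal C$ is spanned by the shifts of $(1,-2,1)$. If $J=3$, no contrast is identifiable. If $J\ge5$, all of $\mathcal C$ is identifiable, because it is also spanned by the shifts of $(1,-1,-1,1)$ and $(1,-1,0,-1,1)$. However, almost every perturbation of these features makes all subset sums distinct. Then $\mathcal R=\{0\}$, and any two coefficient matrices can produce the same observed distribution.*

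The construction behind Theorem 1 may need very large values of $(Z,U)$. In the rest of the paper we ask how much can be learned when the perturbations lie in a fixed range.

## 3 Estimation

### 3.1 Estimation with balanced sets

If $A$ is admissible, then

$$
\log\mathbb E[Y_A\mid X,Z,U]=|A|Z+U^Tv(A)+X^T\beta\mathbf 1_A. \tag{2}
$$

For a balanced pair, the nuisance term $|A|Z+U^Tv(A)$ is the same for both sets. Hence $(Y_A,Y_{A'})$ follows the mean model of CTW with two categories, and their estimator can be applied to it to estimate $\beta(\mathbf 1_A-\mathbf 1_{A'})$.

### 3.2 Estimation without balanced sets

From now on $r\ge1$, the features lie in $[0,1]^r$, and we compare two groups $x\in\{0,1\}$. The coefficient vector in group $x$ is $\theta^{(x)}=\beta_0+x\beta_1\in\mathbb R^J$. Fix known constants $h>0$ and $M\ge2e^{(r+2)h}$.

**Assumption 3.** We observe two independent groups of $n$ i.i.d. samples. In group $x$, $\|\theta^{(x)}\|_\infty\le h$, and $(Z,U)$ has an arbitrary distribution $G^{(x)}$ on $[-h,h]^{r+1}$. Given $(Z,U)$, the outcomes $Y_1,\dots,Y_J\ge 0$ are independent, with means $\exp(Z+U^Tv_j+\theta_j^{(x)})$ and second moments at most $M^2$.

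Fix $q$ and a nonzero $a\in\mathcal C$ supported on the first $q$ categories. Both stay fixed as $J\ge q$ grows. Our target is $\psi=a^T\beta_1$. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $h,M,r,q,a$ and the features, but not on $n$ or $J$.

We estimate $a^T\theta$ separately in each group. Write $\theta(A)=\sum_{j\in A}\theta_j$. By (2), the product moments are

$$
m_A(\theta,G):=\mathbb EY_A=e^{\theta(A)}L_{|A|}(v(A)),\qquad L_k(s)=\int e^{kz+u^Ts}\,dG(z,u). \tag{3}
$$

The unknown function $L_k$ is very well approximated by polynomials, and (3) evaluates it at $\binom Jk$ points. We exploit this redundancy in place of exact coincidences between subset sums.

For $k\ge2q$, let $D_k=[k/2-q,\,k/2+q]^r$, and let $\mathcal A_{j}$ be the family of $k$-element subsets of $[J]\setminus\{j\}$. We call the features *$(k,d,\Lambda)$-norming* if

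$$
\sup_{s\in D_k}|P(s)|\le\Lambda\max_{A\in\mathcal A_j}|P(v(A))| \tag{4}
$$

for every $j\le q$ and every polynomial $P$ of degree at most $d$.

Under (4), the Hahn–Banach theorem gives, for each $s\in D_k$, weights $w_{jA}(s)$ such that

$$
P(s)=\sum_{A\in\mathcal A_j}w_{jA}(s)P(v(A)),\qquad \sum_{A\in\mathcal A_j}|w_{jA}(s)|\le\Lambda \tag{5}
$$

for all such $P$. We take the weights of least Euclidean norm, which are Borel functions of $s$.

Let $\xi_2,\dots,\xi_q$ be independent and uniform on $[0,1]$, and set

$$
S=\tfrac k2\mathbf 1_r+\sum_{l=2}^q\xi_l(v_l-v_1),\qquad S_j=S-\xi_j(v_j-v_1).
$$

Let $\nu$ be the average of the laws of $S_2,\dots,S_q$. It is supported on $D_k$. Define a seminorm on moment vectors by

$$
\|m\|_w=\sum_{j\le q}\sum_{A\in\mathcal A_j}\big(|m_A|+|m_{A\cup\{j\}}|\big)\int|w_{jA}|\,d\nu .
$$

Let $\hat m_A$ be the sample mean of $Y_A$ in a group. Choose $(\hat\theta,\hat G)$ to minimize $\|m(\theta,G)-\hat m\|_w$ to within $1/n$, subject to the bounds in Assumption 3. A measurable choice is obtained by searching a countable dense subset of the attainable pairs $(\theta,m)$. Our estimator is $\hat\psi=a^T(\hat\theta^{(1)}-\hat\theta^{(0)})$.

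**Lemma 1.** *Under Assumption 3, if the features are $(k,d,\Lambda)$-norming, then*

$$
\mathbb E|\hat\psi-\psi|\le C^k\Lambda\left\{n^{-1/2}+\frac{(Ck)^{d+1}}{(d+1)!}\right\},
$$

*where $C$ does not depend on $k$, $d$ or $\Lambda$.*

## 4 Asymptotic properties

Let

$$
R(n,J)=\inf_{\tilde\psi}\sup\mathbb E|\tilde\psi-\psi|
$$

be the minimax risk under Assumption 3. It is nonincreasing in $J$, since categories can be discarded. Let $\Delta_J$ be the supremum of $|\psi-\psi'|$ over pairs of distributions that satisfy Assumption 3 and give the same law of the observed data. This is the ambiguity that remains with unlimited data. For all $n$ and $J$,

$$
R(n,J)\ge\max\{\Delta_J/2,\ cn^{-1/2}\}. \tag{6}
$$

We study typical features in the following sense.

**Assumption 4.** The features $v_1,v_2,\dots$ are drawn independently from a bounded density on $[0,1]^r$, and are then treated as fixed and known.

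Theorems 2–4 hold for almost every such sequence. We begin with a single feature. Define

$$
N_J=\binom J{\lfloor J/2\rfloor},\qquad \kappa_J=N_J\log N_J\sim(\log2)\sqrt{2/\pi}\;2^J\sqrt J .
$$

**Theorem 2.** *Let $r=1$. Under Assumptions 3 and 4, for all sufficiently large $J$ and all $n$,*

$$
\exp(-\kappa_J-C2^J)\le\Delta_J\le\exp(-\kappa_{J-1}+C2^J)
$$

*and*

$$
R(n,J)\le e^{C2^J}\big\{n^{-1/2}+e^{-\kappa_{J-1}}\big\}.
$$

*Let $J_n$ be the largest $J$ with $\kappa_J\le\frac13\log n$, so that $J_n=\log_2\log n-\frac12\log_2\log\log n+O(1)$. As $n\to\infty$, uniformly over the stated ranges,*

$$
R(n,J)\ge n^{-1/3-o(1)}\ \text{ for } J\le J_n,\qquad R(n,J)=n^{-1/2+o(1)}\ \text{ for } J\ge J_n+3 .
$$

To leading order in the exponent, the upper bound with $J$ categories equals the lower bound with $J-1$. In this sense, no procedure can improve on the estimator of Section 3.2 by more than one category's worth of accuracy.

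With several features, the required number of categories grows in proportion to $r$.

**Theorem 3.** *Fix $r\ge1$. Under Assumptions 3 and 4, for all sufficiently large $J$,*

$$
\exp\big(-2^{J/r+C\sqrt J}\big)\le\Delta_J\le\exp\big(-2^{J/r-C\sqrt J}\big).
$$

*As $n\to\infty$, uniformly over the stated ranges,*

$$
\begin{aligned}
R(n,J)&\ge n^{-o(1)} &&\text{for } J\le r\log_2\log n-C\sqrt{\log\log n},\\
R(n,J)&= n^{-1/2+o(1)} &&\text{for } J\ge r\log_2\log n+C\sqrt{\log\log n}.
\end{aligned}
$$

With somewhat more categories, products of a fixed number of outcomes suffice and the factor $n^{o(1)}$ disappears.

**Theorem 4.** *Under Assumptions 3 and 4, suppose that the feature density is also bounded away from zero on $[0,1]^r$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that*

$$
cn^{-1/2}\le R(n,J)\le C_\varepsilon n^{-1/2}
$$

*whenever $J\ge\max\{q,(\log n)^\varepsilon\}$.*

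These upper bounds fail if dependence is unrestricted, even when the perturbations are small.

***Example 2:*** *Suppose that $v_1,\dots,v_q$ are distinct, and drop conditional independence from Assumption 3. In group 1, take $\theta=0$ and $Z=0$, let $U$ equal $u$ with probability $t$ and zero otherwise, and let the outcomes take values in $\{0,M\}$. The same data satisfy the model with $Z=0$, $U=0$ and $\theta'_j=\log(1-t+te^{u^Tv_j})$. The derivative of $a^T\theta'$ at $t=0$ is $\sum_ja_je^{u^Tv_j}$. Distinct exponentials are linearly independent, so this is nonzero for some $u\in[-h,h]^r$. A small fixed $t$ therefore gives an ambiguity in $\psi$ that does not decrease with $n$ or $J$.*

## 5 Discussion

We have studied how far the guarantees of CTW extend to detection effects that vary across samples. Within model (1), a mean assumption alone supports only comparisons among categories that receive the same sample-specific distortion. Conditional independence does not restore identifiability for typical features. Under Assumptions 3 and 4, however, each additional category roughly squares our bounds on the ambiguity when $r=1$.

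Conditional independence is a strong assumption for interacting taxa. Our upper bounds need it only for the categories that the estimator uses. A panel of about $r\log_2\log n$ conditionally independent categories with typical features, including those in the contrast, is enough for a nearly parametric rate. The remaining categories may be arbitrarily dependent. Our lower bounds concern the case in which only the $J$ independent categories are observed.

Our results have several limitations. The rates are for two groups and a contrast with fixed support. The estimator establishes what is statistically possible, but its constants may be large and we give no efficient algorithm for it. The lower bounds use the absence of distributional assumptions and need not hold in a Poisson or other parametric submodel. Finally, we leave open the factor of two between $\kappa_{J-1}$ and $\kappa_J$, and the smallest number of categories that permits the exact rate $n^{-1/2}$.

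## 6 SI: Proofs of identifiability and asymptotic results

We repeatedly use the fact that a distribution on $\{0,M\}^J$ is determined by its product moments $\mathbb EY_A$, by inclusion–exclusion.

### 6.1 Proof of Theorem 1

By (2), a balanced pair satisfies

$$
X^T\beta(\mathbf 1_A-\mathbf 1_{A'})=\log\mathbb E[Y_A\mid X]-\log\mathbb E[Y_{A'}\mid X].
$$

Since $\mathbb EXX^T$ is nonsingular, the law of $(X,Y)$ determines $\beta a$ for every $a\in\mathcal R$.

Conversely, suppose that $\beta-\beta'$ annihilates $\mathcal R$. We use the principle, familiar from Boas (1939), that rapidly growing moments can be perturbed freely. Let $\sigma_A=(|A|,v(A))$, and let $\mathcal S$ be the set of these points over admissible $A$. It contains $\sigma_\emptyset=0$. For $x$ in the support of $X$,

$$
b_x(\sigma_A)=\exp\{x^T(\beta-\beta')\mathbf 1_A\}
$$

is a well-defined function on $\mathcal S$. It is bounded above and away from zero uniformly in $x$, and $b_x(0)=1$.

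The matrix $H=(e^{-\tau\|\sigma-\sigma'\|^2})_{\sigma,\sigma'\in\mathcal S}$ tends to the identity as $\tau\to\infty$. Fix $\tau$ so large that $H^{-1}b$ has positive entries for $b=\mathbf 1$ and for every $b=b_x$. Let $G_b$ put mass $(H^{-1}b)_{\sigma'}e^{-\tau\|\sigma'\|^2}$ at $2\tau\sigma'$, for each $\sigma'\in\mathcal S$. Completing the square gives

$$
\int e^{(z,u)\cdot\sigma}\,dG_b(z,u)=e^{\tau\|\sigma\|^2}b(\sigma),\qquad\sigma\in\mathcal S .
$$

Taking $\sigma=0$ shows that $G_b$ is a probability distribution.

In the first model use $\beta$ and $(Z,U)\mid X\sim G_{\mathbf 1}$. In the second use $\beta'$ and $(Z,U)\mid X\sim G_{b_X}$. Let $\mu_j$ be the conditional mean prescribed by (1), and choose a constant $M$ that bounds $\sum_j\mu_j$ in both models. Independently in each block, select category $j$ with probability $\mu_j/M$, and select none with the remaining probability. Set selected outcomes to $M$ and all others to zero.

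Both models satisfy Assumptions 1 and 2. If $A$ is not admissible, then $Y_A=0$. If $A$ is admissible, both models give

$$
\mathbb E[Y_A\mid X]=\exp(X^T\beta\mathbf 1_A+\tau\|\sigma_A\|^2).
$$

The two laws of $(X,Y)$ therefore agree. $\square$

### 6.2 Proof of Lemma 1

Let $(\theta,G)$ and $(\theta',G')$ satisfy the bounds in Assumption 3. Denote their moments by $m,m'$ and their transforms by $L_k,L_k'$, and put $b=\theta-\theta'$. We show that

$$
|a^Tb|\le C^k\left\{\|m-m'\|_w+\Lambda\frac{(Ck)^{d+1}}{(d+1)!}\right\}. \tag{7}
$$

*Step 1: a functional equation.* Let $f_k=\log(L'_k/L_k)$ and

$$
\epsilon_j(s)=f_{k+1}(s+v_j)-f_k(s)-b_j,\qquad j\le q .
$$

The equations $\epsilon_j=0$ are of the type used by Kotlarski (1967), and we need a stability estimate for them. Set $\lambda=\mathbb E\nabla f_{k+1}(S+v_1)$. For $2\le j\le q$, integrating over $\xi_j$ gives

$$
\lambda^T(v_j-v_1)=\mathbb E[f_{k+1}(S_j+v_j)-f_{k+1}(S_j+v_1)]=b_j-b_1+\mathbb E[\epsilon_j(S_j)-\epsilon_1(S_j)].
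$$

Multiply by $a_j$ and sum over $j$. The left side vanishes because $a\in\mathcal C$, and $\sum_ja_j(b_j-b_1)=a^Tb$. The law of each $S_j$ is at most $(q-1)\nu$, so

$$
|a^Tb|\le q\|a\|_1\sum_{j\le q}\int|\epsilon_j|\,d\nu . \tag{8}
$$

*Step 2: clearing denominators.* Define

$$
F_j(s)=L'_{k+1}(s+v_j)L_k(s)-e^{b_j}L_{k+1}(s+v_j)L'_k(s).
$$

On $[0,k]^r$, both terms lie between $C^{-k}$ and $C^k$, and $\epsilon_j$ is the logarithm of their ratio. Hence $|\epsilon_j|\le C^k|F_j|$ there. For $A\in\mathcal A_j$, equation (3) gives

$$
F_j(v(A))=e^{-\theta'_j-\theta(A)-\theta'(A)}\big(m'_{A\cup\{j\}}m_A-m_{A\cup\{j\}}m'_A\big).
$$

Consequently,

$$
|F_j(v(A))|\le C^k\big(|m_A-m'_A|+|m_{A\cup\{j\}}-m'_{A\cup\{j\}}|\big). \tag{9}
$$

*Step 3: polynomial approximation.* The function $F_j$ is the Laplace transform of a signed measure on $[-2h,2h]^r$ with total variation at most $C^k$. Expanding the exponential shows that, on $[0,k]^r$, $F_j$ differs from a polynomial of degree at most $d$ by at most

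$$
\zeta=C^k(Ck)^{d+1}/(d+1)! .
$$

This cube contains $D_k$ and all the points $v(A)$ with $A\in\mathcal A_j$. Applying (5) to the polynomial yields

$$
|F_j(s)|\le\sum_{A\in\mathcal A_j}|w_{jA}(s)|\,|F_j(v(A))|+(1+\Lambda)\zeta,\qquad s\in D_k .
$$

Constant polynomials show that $\Lambda\ge1$. Integrating against $\nu$ and using (8) and (9) proves (7).

*Step 4: sampling error.* Let $m$ be the true moment vector. Conditional independence gives $\mathbb EY_A^2\le M^{2|A|}$, so

$$
\mathbb E\|\hat m-m\|_w\le2q\Lambda M^{k+1}n^{-1/2}.
$$

By construction, $\|m(\hat\theta,\hat G)-m\|_w\le2\|\hat m-m\|_w+1/n$. Applying (7) in each group completes the proof. $\square$

### 6.3 Lower bounds

Fix $j_0\le q$ with $a_{j_0}\ne0$. In this subsection the outcomes take values in $\{0,M\}$, and group 0 has the same distribution under both alternatives.

*Proof of (6).* The bound $\Delta_J/2$ follows from the triangle inequality. For the other bound, take $(Z,U)=0$ and compare $\theta^{(1)}=0$ with the vector whose only nonzero entry is $\theta^{(1)}_{j_0}=t\in(0,h]$. The experiments differ only in $n$ Bernoulli variables, with success probabilities $1/M$ and $e^t/M$. Their Kullback–Leibler divergence is at most $Cnt^2$. Le Cam's two-point inequality with $t=cn^{-1/2}$ gives the claim. $\square$

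For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma 2.** *Suppose that, for each $k\in\{0,\dots,J\}$ and all values $|y_A|\le1$ indexed by the $k$-element subsets of $[J]$, there is a polynomial $P$ of degree at most $d$ with $P(v(A))=y_A$ and $\|P\|_1\le\Lambda$. Then $\Delta_J\ge c/\Gamma$, where*

$$
\Gamma=e^{CJ\log J}\,\Lambda\,\{C(d+1)\}^{d+r}.
$$

*Proof.* Let $\chi$ be the density of the average of $d+1$ independent uniform vectors on $[-h,h]^r$, and let $\hat\chi(s)=\int e^{u^Ts}\chi(u)\,du$. By Jensen's inequality, $\hat\chi\ge1$.

In each coordinate, $\chi$ is a convolution of $d+1$ uniform densities. Each is bounded by $(d+1)/h$, and its distributional derivative has total variation $(d+1)/h$. For $|\alpha|\le d$, we can place the derivatives in $\partial^\alpha$ on distinct factors and leave one factor undifferentiated in each coordinate. This gives $\|\partial^\alpha\chi\|_\infty\le\{(d+1)/h\}^{|\alpha|+r}$. Thus, for $\deg P\le d$, the function $P(-\partial)\chi$ is supported on $[-h,h]^r$, has Laplace transform $P\hat\chi$, and satisfies

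$$
\|P(-\partial)\chi\|_\infty\le\|P\|_1\{C(d+1)\}^{d+r}.
$$

Let $G$ be uniform on $[-h,h]^{r+1}$, with density $\gamma$ and transforms $L_k$. For $|A|=k$, interpolate the values $1\{j_0\in A\}L_k(v(A))/\hat\chi(v(A))$, which are at most $C^J$. We obtain a function $\phi_k$ on $[-h,h]^r$ with

$$
\int e^{u^Tv(A)}\phi_k(u)\,du=1\{j_0\in A\}L_k(v(A)),\qquad\|\phi_k\|_\infty\le C^J\Lambda\{C(d+1)\}^{d+r}.
$$

Now apply the same construction in one dimension, with degree $J$ and nodes $0,\dots,J$. The Lagrange polynomials for these nodes have coefficient norm at most $(J+1)^J$. We obtain functions $g_k$ on $[-h,h]$ with $\|g_k\|_\infty\le e^{CJ\log J}$ and

$$
\int e^{lz}g_k(z)\,dz=1\{l=k\},\qquad l=0,\dots,J .
$$

Set $g(z,u)=\sum_{k=0}^Jg_k(z)\phi_k(u)$. Then $\|g\|_\infty\le\Gamma$, where we may assume $\Gamma\ge1$. For every $A\subseteq[J]$,

$$
\int e^{|A|z+u^Tv(A)}g(z,u)\,dz\,du=1\{j_0\in A\}L_{|A|}(v(A)).
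$$

The case $A=\emptyset$ gives $\int g=0$. With $\eta=\min\{\gamma,e^h-1\}/\Gamma$, the function $\gamma+\eta g$ is therefore the density of a distribution $G'$ on $[-h,h]^{r+1}$.

Take $\theta=0$, and let $\theta'$ have the single nonzero entry $\theta'_{j_0}=-\log(1+\eta)$. By (3), $m_A(\theta,G)=m_A(\theta',G')$ for every $A$, so the observed laws agree. The targets differ by $|a_{j_0}|\log(1+\eta)\ge c/\Gamma$. $\square$

### 6.4 Proof of Theorem 2

Each nontrivial combination of $v_1,\dots,v_\ell$ with coefficients in $\{-1,0,1\}$ has a density bounded by $C$. The probability that some such combination is smaller than $4^{-\ell}$ in absolute value is therefore at most $C(3/4)^\ell$. Almost surely, none is exactly zero. By the Borel–Cantelli lemma, there is almost surely a $c_0\in(0,1]$ such that, for every $\ell$,

$$
|v(A)-v(A')|\ge c_04^{-\ell}\qquad\text{for all distinct }A,A'\subseteq[\ell]. \tag{10}
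$$

Fix $A\subseteq[J]$ and $0\le\ell\le J$. At most $2^{J-\ell}$ sets $A'\subseteq[J]$ satisfy

$$
|v(A')-v(A)|<c_04^{-\ell}/2,
$$

because by (10) such a set is determined by $A'\setminus[\ell]$. For $A'\ne A$, let $t(A')$ be the number of values $\ell\in\{0,\dots,J\}$ for which this inequality holds. It fails at $\ell=J$, so $|v(A')-v(A)|\ge c_04^{-t(A')}/2$. Also $\sum_{A'}t(A')\le2^{J+1}$. Hence

$$
\prod_{A'\ne A}\min\{1,|v(A)-v(A')|\}\ge e^{-C2^J}. \tag{11}
$$

Consider any family of at most $N_J$ subset sums. By (11) and $N_J\log J=O(2^J)$, each of its Lagrange basis polynomials has coefficient norm, and supremum on $[0,J]$, at most

$$
(J+1)^{N_J}e^{C2^J}\le e^{C'2^J}.
$$

Lemma 2 thus applies with $d=N_J-1$ and $\Lambda=e^{C2^J}$. It gives $\log\Gamma\le\kappa_J+C2^J$, which is the lower bound on $\Delta_J$.

For the upper bound, take $k=\lfloor(J-1)/2\rfloor$, so that $|\mathcal A_j|=N_{J-1}$. Lagrange interpolation shows that the features are $(k,N_{J-1}-1,e^{C2^J})$-norming. The inequality $N!\ge(N/e)^N$ gives

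$$
(Ck)^{N_{J-1}}/N_{J-1}!\le\exp(-\kappa_{J-1}+C2^J).
$$

Lemma 1 now gives the bound on $R(n,J)$. Letting $n\to\infty$ in (6) gives the upper bound on $\Delta_J$.

Finally, $2^{J_n}=o(\log n)$ and $\kappa_{J+1}/\kappa_J\to2$. The lower bound gives $R(n,J_n)\ge n^{-1/3-o(1)}$. For large $n$ we have $\kappa_{J_n+2}\ge\frac12\log n$, so $R(n,J_n+3)\le n^{-1/2+o(1)}$. Monotonicity in $J$ and (6) finish the proof. $\square$

### 6.5 Proof of Theorem 3

We use two published inequalities for a nonzero real polynomial $P$ on $\mathbb R^r$ of degree at most $d$.

**(W)** (Wongkew, 1993.) For a ball $B$ of radius $L$, the set of points within distance $\rho$ of $B\cap\{P=0\}$ has volume at most $C_r\sum_{i=1}^r(d\rho)^iL^{r-i}$.

**(BG)** (Brudnyi and Ganzburg, 1973.) If $E$ is a subset of positive volume of a convex body $K$, then $\sup_K|P|\le\{4r\operatorname{vol}(K)/\operatorname{vol}(E)\}^d\sup_E|P|$.

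*Step 1: subset sums do not cluster.* Let

$$
t=\lceil2\sqrt J\rceil,\qquad\rho=2^{-(J+\sqrt J)/r}.
$$

Suppose that $A_0,\dots,A_t$ have affinely independent indicator vectors. The matrix with rows $\mathbf 1_{A_i}-\mathbf 1_{A_0}$ has a $t\times t$ minor that is a nonzero integer. Conditioning on the features outside this minor shows that $(v(A_i)-v(A_0))_{i=1}^t$ has density at most $C^t$.

The probability that some such family has $\|v(A_i)-v(A_0)\|_\infty\le\rho$ for all $i$ is therefore at most

$$
2^{J(t+1)}(C\rho^r)^t\le C^t2^{-J},
$$

which is summable in $J$. An affine subspace of dimension less than $t$ contains at most $2^t$ points of $\{0,1\}^J$, because it projects injectively onto fewer than $t$ coordinates. Hence, almost surely, for all large $J$ and all $A\subseteq[J]$,

$$
\#\{A'\subseteq[J]:\|v(A')-v(A)\|_\infty\le\rho\}\le2^t. \tag{12}
$$

The argument for (10) also shows that, for large $J$, the first coordinates of distinct subset sums differ by at least $4^{-J}$.

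*Step 2: the lower bound.* Call the sets $A'\ne A$ counted in (12) the neighbors of $A$. Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and define

$$
P_A(s)=\frac{T_\ell\big(1+(\rho^2-\|s-v(A)\|_2^2)/(rJ^2)\big)}{T_\ell\big(1+\rho^2/(rJ^2)\big)}\prod_{A'\text{ a neighbor of }A}\frac{s_1-v(A')_1}{v(A)_1-v(A')_1}.
$$

This polynomial equals one at $v(A)$ and zero at the sums of the neighbors. At every other subset sum, the argument of $T_\ell$ in the numerator lies in $[0,1]$. Since $T_\ell(1+y)\ge\frac12(1+\sqrt{2y})^\ell$ for $y\ge0$, at those points

$$
|P_A|\le2e^{-c\ell\rho/J}(J4^J)^{2^t}.
$$

Taking $\ell=\lceil CJ^22^t/\rho\rceil$ makes this at most $2^{-J-1}$.

The matrix $(P_A(v(A')))_{A',A}$ then differs from the identity by at most $1/2$ in maximum row-sum norm. Any values $|y_A|\le1$ are therefore interpolated by a combination of the $P_A$ with coefficients at most 2 in absolute value. Its degree is at most

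$$
d=2\ell+2^t\le2^{J/r+C\sqrt J}.
$$

Since $\|T_\ell\|_1\le3^\ell$, its coefficient norm is at most $2^{J+1}C^\ell\{(J+1)4^J\}^{2^t}\le e^{CJd}$. Lemma 2 gives $\Delta_J\ge e^{-CJd}$, which proves the lower bound on $\Delta_J$ after enlarging $C$. The lower bound on $R(n,J)$ follows from (6) and monotonicity.

*Step 3: the upper bound.* We pass from a finite set to a set of positive volume, following the approach of Yomdin (2011). Take

$$
k=\lfloor(J-1)/2\rfloor,\qquad d_J=\lfloor2^{-5\sqrt J}/\rho\rfloor ,
$$

and fix $j\le q$. We have $|\mathcal A_j|\ge2^{J-1}/J$. Among the points $v(A)$ with $A\in\mathcal A_j$, choose a maximal subset whose pairwise sup-norm distances exceed $\rho$. By (12), it has at least $2^{J-1-t}/J$ elements. The cubes of side $\rho$ centered at these elements are disjoint and lie in $K=[-1,J]^r$. For large $J$, their total volume is at least $\omega=2^{-4\sqrt J}$.

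Let $P$ have degree at most $d_J$ and satisfy $|P(v(A))|<1$ for all $A\in\mathcal A_j$. Any of our cubes that is not contained in $\{|P|<1\}$ meets the zero set of $P^2-1$. By (W), such cubes have total volume at most $CJ^rd_J\rho$, which is at most $\omega/2$ for large $J$. Thus $|P|<1$ on a subset of $K$ of volume at least $\omega/2$. By (BG),

$$
\sup_K|P|\le\exp(C\sqrt J\,d_J).
$$

By homogeneity, the features are $(k,d_J,e^{C\sqrt Jd_J})$-norming. Since $\log d_J=(J/r)\log2-O(\sqrt J)$, Lemma 1 gives, for large $J$,

$$
R(n,J)\le e^{C\sqrt J\,d_J}\big\{n^{-1/2}+e^{-Jd_J/(2r)}\big\}. \tag{13}
$$

Letting $n\to\infty$ proves the upper bound on $\Delta_J$.

Finally, let $J'$ be the least $J$ with $Jd_J\ge r\log n$. Then $J'\le r\log_2\log n+C\sqrt{\log\log n}$. The ratios $d_J/d_{J-1}$ are eventually bounded, so $J'd_{J'}=O(\log n)$ and $\sqrt{J'}d_{J'}=o(\log n)$. By (13), $R(n,J')\le n^{-1/2+o(1)}$. Monotonicity and (6) finish the proof. $\square$

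### 6.6 Proof of Theorem 4

Fix an integer $\ell\ge\max\{8/\varepsilon,\,2q+2\}$ and let $k=r\ell$. Constants in this proof may depend on $k$. The sum of $k$ features has a density that is bounded above, and bounded away from zero on the compact set $D_k\subset(0,k)^r$.

For an integer $N$, partition $D_k$ into $N^k$ cubes of side $2qN^{-\ell}$. Take $k$ disjoint groups of $N$ categories outside $[q]$. For a given cube, let $T$ count the choices of one category per group whose feature sum lies in the cube. There are $N^k$ choices and the cube has volume $(2q)^rN^{-k}$, so $c\le\mathbb ET\le C$.

Two distinct choices each contain a category absent from the other. Conditioning on all remaining features shows that both sums fall in the cube with probability at most $CN^{-2k}$. Hence $\mathbb ET^2\le C$, and

$$
\Pr(T>0)\ge(\mathbb ET)^2/\mathbb ET^2\ge c .
$$

The first $q+kN^2$ categories allow $N$ independent repetitions of this experiment. The probability that some cube is missed in every repetition is at most $N^k(1-c)^N$, which is summable. Almost surely, for all large $J$ and $N=\lfloor\sqrt{(J-q)/k}\rfloor$, every cube therefore contains a sum $v(A)$ with $|A|=k$ and $A\subseteq[J]\setminus[q]$.

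Markov's polynomial inequality gives $\sup_{D_k}|\partial_iP|\le(d^2/q)\sup_{D_k}|P|$ when $\deg P\le d$. Such a polynomial varies by at most $2rd^2N^{-\ell}\sup_{D_k}|P|$ over each cube. With $d=\lfloor\{N^\ell/(4r)\}^{1/2}\rfloor$, the features are therefore $(k,d,2)$-norming.

If $J\ge(\log n)^\varepsilon$ and $n$ is large, then $d\ge cJ^{\ell/4}\ge c(\log n)^2$. Lemma 1 gives $R(n,J)\le C_\varepsilon n^{-1/2}$. The target is bounded, so the finitely many remaining values of $n$ are absorbed into the constant. The lower bound is (6). $\square$
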